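\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\OPT}{\textnormal{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ceil}[1]{\left\lceil #1\right\rceil}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\title{A Short Proof for Submodular Maximization with\\
Multiple Knapsack Constraints via Growing Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set of weighted items satisfies a multiple knapsack constraint if it can be packed
into a given collection of bins, whose capacities may all differ. Fairstein, Kulik and
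Shachnai gave approximation algorithms for any fixed number of such constraints. Their
ratios are $1-\eps$ for modular objectives, even with a matroid intersection or matching
constraint, $1-e^{-1}-\eps$ for monotone submodular objectives with a matroid constraint,
and $0.385-\eps$ for non-monotone objectives. We give a short proof of the whole theorem.
Its core is an elementary induction which rounds a fractional packing into arbitrary bins
and loses at most $j$ items of the $j$-th size. Groups of items whose mass grows linearly
in $j$ absorb this loss. Neither the bins nor the objectives have to be divided into cases
in the analysis, which also covers non-monotone objectives with a matroid constraint.
\end{abstract}

\section{Introduction}

Multiple Knapsack asks for a most profitable set of items that can be packed into a given
collection of bins. It combines a selection problem with a packing problem. When the profit
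is submodular, or the selection is subject to further constraints, the usual approach is to
solve a relaxation and round it at random. The difficulty is then to pack the random set.

Fairstein, Kulik and Shachnai~\cite{FKS21} overcame this difficulty by grouping the items
according to the fractional solution. Their grouping lemma applies to a large block of
identical bins. Much of their proof is therefore spent on creating such blocks, distributing
the items among them, and treating the blocks that remain small.

In this paper we prove a grouping lemma that applies directly to arbitrary bins. It replaces
an entire multiple knapsack constraint by cardinality bounds on disjoint groups of items. The
bounds are large and increasing, so a randomly rounded set satisfies all of them with high
probability. The main theorem of~\cite{FKS21} follows by a short calculation.

\subsection{Problem Definition}
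\label{sec:def}

We use the terminology of~\cite{FKS21}. Let $I$ be a set of $n$ items. For a vector or a
weight function $v$ we write $v(S)$ for the sum of its values on $S$, and $\one_S$ denotes
the characteristic vector of $S$.

A \emph{multiple knapsack constraint} (MKC) $\cK=(w,B,W)$ consists of rational weights
$w(i)\ge 0$ for $i\in I$, a set $B$ of bins, and rational capacities $W(b)\ge 0$ for
$b\in B$. A \emph{feasible assignment} of $S\subseteq I$ is a family $(A(b))_{b\in B}$ of
sets whose union is $S$, with $w(A(b))\le W(b)$ for all $b$. We may assume that all weights
are positive: scale the data to integers, then replace $w(i)$ by $(n+1)w(i)+1$ and $W(b)$ by
$(n+1)W(b)+n$. This does not change which sets fit in which bins.

A function $f:2^I\to\mathbb{R}_{\ge0}$ is \emph{submodular} if
$f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$, \emph{modular} if equality always holds,
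and \emph{monotone} if $S\subseteq T$ implies $f(S)\le f(T)$. Its \emph{multilinear
extension} is $F(x)=\E_{T\sim x}[f(T)]$, where $T\sim x$ contains each item $i$ independently
with probability $x_i$.

An instance of \emph{$d$-MKCP} consists of MKCs $\cK_t=(w_t,B_t,W_t)$ for $1\le t\le d$, a
value oracle for a non-negative submodular function $f$, and an \emph{additional constraint}
$\II\subseteq 2^I$. The family $\II$ consists of the independent sets of a matroid, the common
independent sets of two matroids, or the matchings of a given graph with edge set $I$.
Matroids are given by independence oracles. The case of no additional constraint is the free
matroid $\II=2^I$. A \emph{solution} is a set $S\in\II$ together with a feasible assignment of
$S$ for each $\cK_t$. We write $\OPT$ for the largest value $f(S)$ of a solution. A
\emph{randomized $c$-approximation} runs in polynomial time and returns a solution of expected
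value at least $c\cdot\OPT$.

\subsection{Our Results}

We give a new proof of the following theorem, which is Theorem~1.1 in the arXiv version
of~\cite{FKS21}.

\begin{thm}
\label{thm:main}
Fix an integer $d\ge1$ and $\eps>0$. Then $d$-MKCP has a randomized $(c-\eps)$-approximation
in each of the following cases.
\begin{enumerate}
\item $c=1$, the function $f$ is modular, and $\II$ is $2^I$ or a matroid, matroid
intersection or matching constraint.
\item $c=1-e^{-1}$, the function $f$ is monotone, and $\II$ is a matroid constraint.
\item $c=0.385$, the function $f$ need not be monotone, and $\II=2^I$.
\end{enumerate}
\end{thm}

The same proof allows a matroid constraint in the third case, which~\cite{FKS21} does not
cover (see Table~\ref{tab:results}). The larger constant below is due entirely to the
continuous algorithm of Buchbinder and Feldman~\cite{BF24}.

\begin{thm}
\label{thm:matroid}
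For fixed $d\ge1$ and $\eps>0$, non-monotone $d$-MKCP with a matroid constraint has a
randomized $(0.401-\eps)$-approximation.
\end{thm}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Additional constraint & Modular & Monotone & Non-monotone\\ \hline\hline
None & $1-\eps$ & $1-e^{-1}-\eps$ & $0.401-\eps$\\ \hline
Matroid & $1-\eps$ & $1-e^{-1}-\eps$ & $0.401-\eps$\\ \hline
Matroid intersection or matching & $1-\eps$ & -- & --\\ \hline
\end{tabular}
\caption{The ratios given by Theorems~\ref{thm:main} and~\ref{thm:matroid}.}
\label{tab:results}
\end{table}

Besides linear programming, the proof of Theorem~\ref{thm:main} uses two published tools:
maximization of $F$ over a polytope, and randomized rounding for $\II$. They are stated as
Theorems~\ref{thm:continuous} and~\ref{thm:sampling}. Both are also used in~\cite{FKS21}, and
neither involves weights or bins. We do not address the separate result of~\cite{FKS21} on
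uniform capacities.

\subsection{Related Work}

Chekuri and Khanna~\cite{CK05} gave a polynomial-time approximation scheme for Multiple
Knapsack. For a monotone submodular objective and one MKC, the ratio $1-e^{-1}-\eps$ was
obtained by Fairstein, Kulik, Naor, Raz and Shachnai~\cite{FKNRS20}, and deterministically by
Sun, Zhang and Zhang~\cite{SZZ20}. Doron-Arad, Kulik and Shachnai~\cite{DKS23} used iterative
randomized rounding for identical bins with cardinality bounds. None of these results covers
several MKCs or a general constraint $\II$, and we know of no proof of Theorem~\ref{thm:main}
other than the original one.

That proof~\cite{FKS21} first arranges the bins in leveled blocks by the structuring technique
of~\cite{FKNRS20}. It optimizes over an exponential-size relaxation using two nested
approximate separation oracles. It then classifies the items as heavy or light for each block,
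groups the heavy ones, associates items with blocks by a cycle-canceling procedure, and packs
the large blocks with the algorithm of Karmarkar and Karp~\cite{KK82}. The value is bounded by
submodular concentration in the monotone case, and by a purging step and the FKG inequality in
the non-monotone case. From this proof we keep the idea of forming groups from a fractional
solution, and the outline ``enumerate, optimize, sample, pack''. The other steps just listed
are replaced by the three lemmas of Section~\ref{sec:grouping} and one tail estimate.

Several further ideas come from earlier work. Packing each group in the space of the preceding
one is the linear grouping of Fernandez de la Vega and Lueker~\cite{FL81}, who also add small
items greedily by volume. The bound on the number of fractional bins in a basic solution is the
Shapley--Folkman lemma (see~\cite{St69}). Recursing on the fractional part of a basic solution
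goes back to~\cite{KK82}. Our relaxation is a variant of Bienstock's formulation for
knapsack~\cite{Bi08}, which enumerates the heaviest items. Gupta, Nagarajan and
Ravi~\cite{GNR16} replaced ordinary knapsack constraints by partition matroids. Kulik, Shachnai
and Tamir~\cite{KST13} bounded the value of an infeasible random set by splitting it into
feasible sets. Enumeration followed by scaling and rounding appears
in~\cite{KST13,CVZ10}. To our knowledge, what is new here is Lemma~\ref{lem:slots} and its
combination with groups of growing mass.

\subsection{Technical Overview}

Let $x$ be a fractional solution for one MKC. Sort the items from heavy to light and cut the
list into groups $G_0,G_1,\dots,G_k$. An item of $G_{j-1}$ occupies enough space for any item of
$G_j$. Hence the fractional packing of $x$ can be read as a fractional packing of about
$x(G_{j-1})$ \emph{slots} for the items of $G_j$. We would like to make the slots integral.

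A basic solution which preserves the $k$ slot counts leaves at most $k$ bins fractional.
Emptying these bins could lose almost everything, since one bin may be much larger than all the
others. Instead, we remove only their slots of type $k$, round the other $k-1$ types recursively,
and refill the free space with slots of type $k$. Each bin wastes less than one slot's worth of
space, so at most $k$ slots of type $k$ are lost. The recursive call sees only $k-1$ types.
Consequently type $j$ loses at most $j$ slots, regardless of $k$ and of the bins.

This suggests choosing $x(G_j)\approx q(q+j)$ for a large constant $q$, which has three
consequences. The shift and the rounding together cost only an $O(1/q)$ fraction of each group.
The probability that a random set overfills the slots of $G_j$ decays exponentially in $q+j$, so
a union bound works for any number of groups. Finally, $G_0$, the only group without slots, has
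constant mass. It can be discarded once the most valuable items have been enumerated.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:grouping} defines the relaxation and proves the grouping lemma.
Section~\ref{sec:algorithm} gives the algorithm and its analysis. The standard enumeration step
is proved in Appendix~\ref{app:restricted}.

\section{Growing Groups}
\label{sec:grouping}

Throughout this section, $\cK=(w,B,W)$ is an MKC over $I\ne\emptyset$ and $q\ge3$ is a fixed
integer. Our relaxation lets each bin hold a few items, and fills the rest of the bin with copies
of a single item.

\begin{definition}
\label{def:polytope}
A \emph{pattern} for a bin $b$ is a vector of the form
\[
p=\one_H+\floor{\frac{W(b)-w(H)}{w(i)}}\one_{\{i\}},
\qquad\text{where } i\in I,\ H\subseteq I,\ |H|\le q,\ w(H)\le W(b).
\]
The \emph{pattern polytope} $P_\cK$ consists of the points $x\in[0,1]^I$ for which every bin $b$
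can be given a random pattern $p^b$ so that
\begin{equation}
\label{eq:cover}
\sum_{b\in B}\E[p^b]\ \ge\ \Big(1-\frac1q\Big)x .
\end{equation}
\end{definition}

Every pattern for $b$ satisfies $\sum_i w(i)p_i\le W(b)$, and there are at most $(n+1)^{q+1}$ of
them. Taking their probabilities as variables, we see that $P_\cK$ is described by an explicit
linear program of polynomial size. It contains all feasible sets.

\begin{lemma}
\label{lem:sound}
If $S\subseteq I$ has a feasible assignment $A$, then $\one_S\in P_\cK$.
\end{lemma}
\begin{proof}
It suffices to find, for each bin $b$, a random pattern with mean at least
$(1-1/q)\one_{A(b)}$. If $|A(b)|\le q$, take $H=A(b)$ and any $i$. Otherwise let $T$ consist of
the $q$ heaviest items of $A(b)$, and let $L=A(b)\setminus T$. Choose $h\in T$ uniformly, put
$H=T\setminus\{h\}$, and choose $i\in L$ with probability $w(i)/w(L)$. Each item of $T$ lies in
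$H$ with probability $1-1/q$. Moreover,
\[
W(b)-w(H)\ \ge\ w(L)+w(h)\ \ge\ w(L)+w(i),
\]
so the pattern has at least $w(L)/w(i)$ copies of $i$. Thus each item of $L$ has at least one
copy in expectation.
\end{proof}

We now come to the main step. Given \emph{slot sizes} $s_1,\dots,s_k>0$, a \emph{layout} for a
bin $b$ is a vector $a\in\mathbb{Z}_{\ge0}^k$ with $\sum_j s_ja_j\le W(b)$. We say that it has
$a_j$ \emph{slots of type $j$}.

\begin{lemma}[Slot Rounding]
\label{lem:slots}
Suppose that every bin is given an explicitly listed distribution over its layouts, and let
$\nu\in\mathbb{R}^k$ be the sum of the means of these distributions. Then one can find in
polynomial time a layout $a^b$ for each bin $b$ such that
\[
\nu_j-j\ \le\ \sum_{b\in B}a^b_j\ \le\ \nu_j\qquad\text{for all }1\le j\le k .
\]
\end{lemma}
\begin{proof}
We use induction on $k$, for all sets of bins. There is nothing to prove for $k=0$.

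Regard the listed probabilities as non-negative variables. They satisfy $|B|+k$ linear equations:
the probabilities of each bin sum to $1$, and the means sum to $\nu$. Replace them by a basic
feasible solution of this system. At most $|B|+k$ variables are then positive, and each bin has at
least one of them. Hence the set $B'$ of bins with two or more positive variables has
$|B'|\le k$. Give every other bin its unique layout. It remains to satisfy the conclusion for $B'$
and $\nu'$, the sum of the means over $B'$. Note that $\sum_{j\le k}s_j\nu'_j\le W(B')$.

Delete the $k$-th coordinate from the layouts of the bins in $B'$ and apply the induction
hypothesis. For each $j<k$ this places between $\nu'_j-j$ and $\nu'_j$ slots of type $j$ in $B'$.
By the upper bounds, the capacities $r_b$ left unused satisfy
\[
\sum_{b\in B'}r_b\ \ge\ W(B')-\sum_{j<k}s_j\nu'_j\ \ge\ s_k\nu'_k .
\]
The number of slots of type $k$ that still fit is therefore
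\[
m=\sum_{b\in B'}\floor{r_b/s_k}\ \ge\ \nu'_k-|B'|\ \ge\ \nu'_k-k .
\]
Add $\min\{m,\floor{\nu'_k}\}$ of them. This number lies between $\nu'_k-k$ and $\nu'_k$, as
required.

The procedure solves $k$ linear programs. Their coefficients come from the input layouts, and
their right-hand sides are obtained from $\nu$ by subtracting such layouts. So it runs in
polynomial time.
\end{proof}

\begin{lemma}[Growing Groups]
\label{lem:grouping}
Given $x\in P_\cK$, one can compute in polynomial time a partition $G_0,\dots,G_k$ of $I$ with the
following properties.
\begin{enumerate}
\item $x(G_j)\le q(q+j)$ for all $0\le j\le k$.
\item If $S\subseteq I\setminus G_0$ and $|S\cap G_j|\le(q-2)(q+j)$ for all $1\le j\le k$, then $S$
has a feasible assignment, which can be found in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Sort the items by non-increasing weight. For $j=0,1,\dots$, let $G_j$ be the longest prefix of the
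remaining items with $x(G_j)\le q(q+j)$, and stop when no items remain. Since $x_i\le1$, every group
is non-empty, and every group except the last has $x(G_j)\ge q(q+j)-1$.

For $1\le j\le k$ let $s_j$ be the smallest weight in $G_{j-1}$. A pattern $p$ for a bin then yields
the layout $(p(G_0),\dots,p(G_{k-1}))$ for that bin. Find random patterns satisfying~\eqref{eq:cover}
by linear programming, and apply Lemma~\ref{lem:slots} to the corresponding layouts. The number of
slots of type $j$ that we obtain is at least
\[
\nu_j-j\ \ge\ \Big(1-\frac1q\Big)x(G_{j-1})-j\ \ge\ (q-1)(q+j-1)-1-j\ =\ (q-2)(q+j).
\]
The items of $G_j$ weigh at most $s_j$, so each item of $S\cap G_j$ can be put in its own slot of
type $j$.
\end{proof}

\section{Approximation Algorithm}
\label{sec:algorithm}

For an integer $\xi\ge1$, call an instance \emph{$\xi$-restricted} if
$f(\{i\})-f(\emptyset)\le\OPT/\xi$ for every item $i$. This places no condition on the bins. The
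following standard reduction is proved in Appendix~\ref{app:restricted}.

\begin{lemma}
\label{lem:restricted}
Fix $d$, $\xi$, the type of objective and the type of additional constraint. A randomized
$\alpha$-approximation for the $\xi$-restricted instances yields a randomized
$\alpha$-approximation for all instances.
\end{lemma}

We next state the two results that we take from the literature. A polytope $P\subseteq[0,1]^I$ is
\emph{downward closed} if $0\le y\le x\in P$ implies $y\in P$. It is \emph{solvable} if linear
functions can be maximized over it in polynomial time.

\begin{thm}[Multilinear optimization]
\label{thm:continuous}
Fix $\delta>0$. Given a non-negative submodular $f$ and a downward closed solvable polytope $P$, a
randomized polynomial-time algorithm finds $x\in P$ with
\[
\E[F(x)]\ \ge\ (c-\delta)\max\{f(S)\mid \one_S\in P\}.
\]
Here $c=1$ if $f$ is modular (as $F$ is then affine), $c=1-e^{-1}$ if $f$ is
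monotone~\cite{CCPV11}, and $c=0.385$ in general~\cite[Theorem~1.1]{BF19}. If $P$ remains solvable
when polynomially many explicit linear constraints are added, one may take
$c=0.401$~\cite[Theorem~1.2]{BF24}.
\end{thm}

Let $P(\II)$ be the convex hull of $\{\one_S\mid S\in\II\}$. Call $(\II,f)$ \emph{admissible} if
$\II$ is a matroid constraint, or if $f$ is modular and $\II$ is a matroid intersection or matching
constraint. This includes every case of Theorems~\ref{thm:main} and~\ref{thm:matroid}.

\begin{thm}[Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10,CVZ11}]
\label{thm:sampling}
Fix $0<\delta<1/2$ and let $(\II,f)$ be admissible. Given $y\in P(\II)$, one can sample in
polynomial time a set $R\in\II$ such that
\begin{enumerate}
\item $\Pr(i\in R)=(1-\delta)y_i$ for every $i\in I$;
\item $\E[f(R)]\ge F((1-\delta)y)$;
\item $\Pr\big(|R\cap G|\ge(1+\delta)\mu\big)\le\exp(-\delta^3\mu/20)$ for all $G\subseteq I$ and
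$\mu\ge\E[|R\cap G|]$.
\end{enumerate}
\end{thm}

For $\II=2^I$ this is independent sampling with the Chernoff bound. For a matroid it is randomized
pipage or swap rounding of $(1-\delta)y$, which has the stronger tail bound $\exp(-\delta^2\mu/3)$;
see Theorem~1.1, Corollary~1.2 and Section~2 in the arXiv version of~\cite{CVZ10}. For matroid
intersection and matchings it is the main rounding theorem of~\cite{CVZ11}, with both the scaling
loss and the relative deviation set to $\delta$. In that case $f$ is modular, so the second property
follows from the first.

Our algorithm optimizes over
\[
P=P(\II)\cap P_{\cK_1}\cap\dots\cap P_{\cK_d}.
\]
This polytope is downward closed, and by Lemma~\ref{lem:sound} it contains $\one_S$ for every
solution $S$. It is the projection of a polytope given by polynomially many explicit constraints and
the condition $x\in P(\II)$, which has a polynomial-time separation algorithm~\cite{Sc03}. Hence $P$
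is solvable, also after explicit constraints are added~\cite{GLS93}. The pseudocode is given in
Algorithm~\ref{alg:main}; the case $I=\emptyset$ is trivial.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{A $\xi$-restricted instance with $(\II,f)$ admissible, and parameters $\delta$ and $q$.}
Find $x\in P$ using Theorem~\ref{thm:continuous}.\;
For $1\le t\le d$, let $G^t_0,G^t_1,\dots$ be the groups of Lemma~\ref{lem:grouping} for $x$ and
$\cK_t$.\;
Let $D=G^1_0\cup\dots\cup G^d_0$. Obtain $y$ from $x$ by setting the coordinates in $D$ to zero.\;
Sample $R\in\II$ from $y$ using Theorem~\ref{thm:sampling}.\;
If $|R\cap G^t_j|\le(q-2)(q+j)$ for all $t$ and all $j\ge1$, return $R$ with the assignments given by
Lemma~\ref{lem:grouping}. Otherwise return the empty solution.\label{step:test}\;
\caption{$\xi$-restricted $d$-MKCP}
\label{alg:main}
\end{algorithm}

\begin{lemma}
\label{lem:analysis}
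Fix a rational $0<\delta<1/2$, and let $q=\ceil{40d/\delta^3}$ and $\xi=\ceil{dq^2/\delta}$. Then
Algorithm~\ref{alg:main} is a randomized $(c-4\delta)$-approximation for $\xi$-restricted instances
with $(\II,f)$ admissible, where $c$ is as in Theorem~\ref{thm:continuous}.
\end{lemma}
\begin{proof}
Every step takes polynomial time. Since $R\in\II$ and $R\cap D=\emptyset$, Lemma~\ref{lem:grouping}
shows that the output is a solution. We condition on $x$, bound $\E[f(R)]$ from below, and then bound
the value lost in Step~\ref{step:test}.

\smallskip
\emph{The value of $R$.} As $f$ is submodular and the instance is $\xi$-restricted, every
$T\subseteq I$ satisfies $f(T)\le f(T\setminus D)+|T\cap D|\cdot\OPT/\xi$. Take expectations over
$T\sim x$. Since $x(D)\le dq^2\le\delta\xi$, we get $F(x)\le F(y)+\delta\cdot\OPT$. The second partial
derivatives of $F$ are non-positive by submodularity, so $\lambda\mapsto F(\lambda y)$ is concave on
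$[0,1]$. As $F(0)\ge0$, it follows that
\begin{equation}
\label{eq:value}
\E[f(R)]\ \ge\ F((1-\delta)y)\ \ge\ (1-\delta)F(y)\ \ge\ (1-\delta)\big(F(x)-\delta\cdot\OPT\big).
\end{equation}

\smallskip
\emph{The value lost.} Let $\Lambda$ be the least positive integer such that
\[
|R\cap G^t_j|\le\Lambda\,(q-2)(q+j)\qquad\text{for all $t$ and all $j\ge1$.}
\]
The set $R$ passes the test in Step~\ref{step:test} exactly when $\Lambda=1$. For integers
$\ell,j\ge1$ put $\mu=\ell(1-\delta)q(q+j)$. Then $\mu\ge\E[|R\cap G^t_j|]$ by
Lemma~\ref{lem:grouping}. From $\delta^2q\ge2$ we get $(1+\delta)\mu\le\ell(q-2)(q+j)$, and from
$\delta^3q\ge40$ we get $\delta^3\mu/20\ge\ell(q+j)$. Theorem~\ref{thm:sampling} and a union bound
over $t$ and $j$ now give
\begin{equation}
\label{eq:tail}
\Pr(\Lambda>\ell)\ \le\ d\sum_{j\ge1}e^{-\ell(q+j)}\ \le\ d\,e^{-\ell q}.
\end{equation}

For each $t$, color $R$ with $\Lambda$ colors, using the colors cyclically within each set
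$R\cap G^t_j$. Each color then appears at most $(q-2)(q+j)$ times in $G^t_j$. Classifying the items by
their $d$ colors splits $R$ into $\Lambda^d$ sets. Each of them lies in $\II$, being a subset of $R$,
and has a feasible assignment for every $\cK_t$ by Lemma~\ref{lem:grouping}. A non-negative submodular
function is subadditive, so $f(R)\le\Lambda^d\cdot\OPT$. Using~\eqref{eq:tail} and
$d(\ell+1)^d\le e^{2d\ell}$, we obtain
\begin{equation}
\label{eq:loss}
\E\big[f(R)\cdot\one_{\{\Lambda>1\}}\big]
\ \le\ \sum_{\ell\ge1}(\ell+1)^d\,d\,e^{-\ell q}\cdot\OPT
\ \le\ \frac{\OPT}{e^{q-2d}-1}
\ \le\ \frac{\OPT}{q-2d}
\ \le\ \delta\cdot\OPT .
\end{equation}

Subtract~\eqref{eq:loss} from~\eqref{eq:value} and average over $x$. Since
$\E[F(x)]\ge(c-\delta)\OPT$ and $f(\emptyset)\ge0$, the expected value of the output is at least
$\big((1-\delta)(c-2\delta)-\delta\big)\OPT\ge(c-4\delta)\OPT$.
\end{proof}

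Taking $\delta\le\eps/4$ in Lemma~\ref{lem:analysis} and applying Lemma~\ref{lem:restricted} proves
Theorems~\ref{thm:main} and~\ref{thm:matroid}.

\appendix
\section{Reduction to Restricted Instances}
\label{app:restricted}

The argument is the usual partial enumeration, as in~\cite{KST13,CVZ10,FKS21}.

\begin{proof}[Proof of Lemma~\ref{lem:restricted}]
Enumerate all solutions $S,(A_t)_{t=1}^d$ with $|S|\le\xi$ in which each item of $S$ lies in exactly
one bin of each MKC. There are at most $(1+n\prod_t|B_t|)^\xi$ of them. For each one, form the
\emph{residual instance} with items
\[
I'=\big\{i\in I\setminus S\ \big|\ S\cup\{i\}\in\II,\ \ f(S\cup\{i\})-f(S)\le f(S)/\xi\big\},
\]
capacities $W_t(b)-w_t(A_t(b))$, objective $g(T)=f(S\cup T)$, and additional constraint
$\{T\subseteq I'\mid S\cup T\in\II\}$.

The function $g$ is non-negative and submodular, and it is monotone or modular whenever $f$ is. The
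additional constraint keeps its type: matroids are contracted by $S$ and restricted to $I'$, and a
graph is restricted to the edges $I'$, none of which meets an edge of $S$. The residual optimum is at
least $g(\emptyset)=f(S)$, so the residual instance is $\xi$-restricted. Run the given algorithm on
it. Its output $T$ extends to a solution $S\cup T$ of the original instance, of value $g(T)$. Return
the best solution found.

It remains to show that some residual instance has optimum $\OPT$. Take an optimal solution $S^*$,
with each item in exactly one bin of each MKC. If $|S^*|\le\xi$, choose $S=S^*$. Otherwise build $S$
from the empty set in $\xi$ steps, each time adding an item of $S^*$ of largest marginal value. Let
$i\in S^*\setminus S$. By the greedy choice and submodularity, each of the $\xi$ increments of $f$ is
at least $f(S\cup\{i\})-f(S)$. The increments sum to $f(S)-f(\emptyset)\le f(S)$, so $i\in I'$. Thus,
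when $S$ is assigned as in the optimal solution, $S^*\setminus S$ is a solution of the residual
instance, and its value is $\OPT$.
\end{proof}

\end{document}
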